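# Chasing Convex Functions with One Function Value per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Known competitive algorithms for convex function chasing read either the whole request or its gradient. We determine when a single function value per round is enough, for nonnegative Lipschitz convex requests in dimension $d$. If the learner chooses where the value is read, we give a $(2d)^{O(d)}$-competitive algorithm. If it must be read at the learner's position (bandit feedback), we bound the learner's service cost by $1+\varepsilon$ times that of any comparator sequence, plus $\mathrm{poly}(d/\varepsilon)$ times the comparator's movement. Both bounds are independent of the horizon and the diameter, and both hold against adaptive adversaries. They extend an idea of Jacobsen et al. (2026) from unconstrained linear bandits: matching the perturbation to the size of the observed value keeps the loss estimates bounded. Finally, we prove that under bandit feedback no algorithm is competitive for service and movement together, even for discs in the plane.

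## 1 Introduction

In *convex function chasing*, a learner moves in a closed convex set $\mathcal K\subseteq\mathbb R^d$ and serves convex requests $f_1,f_2,\dots:\mathcal K\to[0,\infty)$. We assume that $\mathcal K$ has nonempty interior and contains the starting point $0$. A sequence $u_{1:T}$ in $\mathcal K$, with $u_0=0$, has *service cost* and *movement cost*

$$
F_T(u)=\sum_{t=1}^T f_t(u_t),\qquad P_T(u)=\sum_{t=1}^T\|u_t-u_{t-1}\|.
$$

Let $\mathrm{OPT}=\inf_u\{F_T(u)+P_T(u)\}$. An algorithm is *$C$-competitive* if its expected total cost is at most $C\cdot\mathbb E[\mathrm{OPT}]$ for every horizon $T$.

We ask whether a competitive algorithm can exist when **only one value of each request is ever revealed**. In round $t$ the adversary fixes $f_t$, which may depend on everything that happened in earlier rounds. The learner then chooses a position $x_t\in\mathcal K$ and a query point $z_t\in\mathcal K$. It pays $f_t(x_t)+\|x_t-x_{t-1}\|$ and is told only $f_t(z_t)$. In the **probe setting**, $z_t$ is unrestricted. In the **bandit setting**, $z_t=x_t$.

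Since the learner commits before it sees anything, a bound on the slopes is necessary. Throughout, a *request* is a nonnegative, convex, $1$-Lipschitz function. This includes the distance to any convex set. We assume no smoothness, no curvature, and no bound on the values or on $\mathcal K$.

The difficulty is that a competitive guarantee leaves no additive budget for exploration. If all requests vanish at an unknown point $u$, then the learner's cost over an infinite horizon must be $O(\|u\|)$. The learner must nevertheless notice when $u$ starts to move, at any scale and in any direction.

**Notation.** The norm is Euclidean, and $\mathbb B$ is its closed unit ball. We write $q_+=\max\{q,0\}$, $[q]_0^1=\min\{q_+,1\}$ and $\log_+q=(\log q)_+$. The restriction of a vector $y$ to the coordinates in $I$ is $y_I$. The expectation $\mathbb E_t$ is conditional on the first $t-1$ rounds and on $f_t$. The notation $O(\cdot)$ hides absolute constants only.

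### 1.1 Related Works

Friedman and Linial (1993) conjectured that convex bodies can be chased with a finite competitive ratio. Bubeck et al. (2019) proved this with ratio $2^{O(d)}$. Argue et al. (2020) and Sellke (2020) obtained $O(d)$, which Christianson (2026) showed to be optimal. These results assume full information.

Sellke (2020) observed that for Lipschitz requests one value and one gradient per round suffice. Senapati and Vaze (2023) treat strongly convex requests with several delayed gradients. Shah et al. (2025) treat smooth requests on the line with one value and one derivative. To our knowledge, no competitive guarantee for general convex requests was known with fewer than $d+1$ numbers per round.

With function values alone, the known guarantees are additive. In bandit convex optimization, the static regret is $\tilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026). On bounded domains, the regret against comparators of known path-length $P$ is $\tilde O(d^{5/3}P^{1/3}T^{2/3})$ (Liu et al., 2025). Movement costs under bandit feedback have also been studied through regret, for finitely many arms (Dekel et al., 2014) and for structured convex costs (Bhuyan et al., 2026). All these bounds grow with $T$, so none gives a competitive ratio.

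Our starting point is the work of Jacobsen et al. (2026) on unconstrained linear bandits, which builds on the one-point estimates of Flaxman et al. (2005) and Abernethy et al. (2008). They design the perturbation separately from the learning rule and give it a radius proportional to the norm of the iterate. The observed value is then never large compared with the radius. Hence the estimate is bounded almost surely and can be passed to a comparator-adaptive full-information learner. They handle comparators chosen in hindsight with ghost iterates. We use both ideas.

### 1.2 Contributions

**A bounded estimator at every scale.** We construct a one-point estimate of a convex request whose size is at most $\mathrm{poly}(d/\varepsilon)$ times the observed value, uniformly over $\mathcal K$ (Section 2).

**Competitive service cost under bandit feedback.** We obtain service cost $(1+O(\varepsilon))F_T(u)+O(d^{14}\varepsilon^{-17})P_T(u)$ against the best sequence in hindsight. The algorithm knows nothing about $T$, $F_T$ or $P_T$ (Theorem 3.1).

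**Competitive chasing with one probe.** We give a $(2d)^{O(d)}$-competitive algorithm for the total cost in the probe setting (Theorem 3.2).

**Impossibility for the total cost under bandit feedback.** No finite ratio is possible in the plane, even against an oblivious adversary (Theorem 4.1).

The upper bounds concern information only. We do not claim that the algorithms run in polynomial time.

## 2 A layered perturbation scheme

Our full-information learner is the work function, read through its conjugate as in Sellke (2020). Call $W:\mathcal K\to\mathbb R$ *admissible* if it is continuous and $W(y)-\|y\|$ is bounded below. Convexity is not required. For $\|v\|<1$, define

$$
W^*(v)=\min_{y\in\mathcal K}\{W(y)-\langle v,y\rangle\},
$$

and let $X_W(v)$ be a minimizer. The function $W^*$ is concave, $X_W=-\nabla W^*$ almost everywhere, and $X_W$ is bounded on $\frac12\mathbb B$. From now on $v$ is uniform on $\frac12\mathbb B$. Our potential is

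$$
\Phi(W)=\mathbb E\,W^*(v)\le\inf W .
$$

For continuous $g$ bounded below, the work function update is

$$
(W\oplus g)(y)=\inf_{y'\in\mathcal K}\{W(y')+g(y')+\|y-y'\|\}.
$$

This function is admissible, $1$-Lipschitz and at most $W+g$. It satisfies $(W\oplus g)^*=(W+g)^*$.

We draw the query from a box whose widths reflect the spread of $X_W(v)$. A standard one-point estimate divides the observed value $a$ by each width, and is therefore unbounded along thin axes. In the linear case one can widen the perturbation for free, but for convex requests widening is costly. We instead write $a=\int_0^a ds$ and use the layer at height $s$ only along axes of spread at least of order $\varepsilon s$. Each layer then has a bounded ratio of value to radius, which is the property isolated by Jacobsen et al. (2026). Along the other axes, the Lipschitz condition replaces the missing derivatives.

**Properties.** Fix $\alpha\in(0,1]$ and $0<\varepsilon\le\alpha/14$. For a small absolute constant $c_0\in(0,1]$, set

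$$
M=20(d/\varepsilon)^3,\qquad \eta=c_0\,\alpha^2\varepsilon^{16}/d^{13}.
$$

The set $H$ in the next statement lets us steer the mean of the query. It is needed only for the movement cost.

**Proposition 2.1.** *Let $W$ be admissible, let $\tau>0$, and let $H$ be a closed convex set with $\mathbb P(X_W(v)\in H)\ge\alpha$. There are a random point $z\in\mathcal K$ with $\operatorname{dist}(\mathbb Ez,H)\le\tau$, and a rule that builds a continuous function $\hat f$ from $z$ and $a=f(z)$, such that for every request $f$:*

1. *$\sup_{\mathcal K}|\hat f|\le Ma$ almost surely;*
2. *$\mathbb E\hat f(y)\le f(y)$ for all $y\in\mathcal K$;*
3. *$\Phi(W+\eta\hat f)-\Phi(W)\ge\eta(\alpha-6\varepsilon)a-\varepsilon\tau$ almost surely.*

The construction and proof are in Appendix A. Property 3 says that every unit of observed cost raises the potential, including the cost caused by the perturbation itself.

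> **Algorithm 1: Layered perturbation**
>
> Set $W_0=\|\cdot\|$ and $S_0=0$. For $t=1,2,\dots$:
>
> 1. Set $\tau_t=\eta2^{-t}S_{t-1}$.
> 2. If $S_{t-1}=0$, query $z_t=0$, observe $a_t=f_t(0)$, and set $\hat f_t(y)=(a_t-\|y\|)_+$.
> 3. Otherwise choose, possibly at random, a closed convex set $H_t$ with $\mathbb P_v(X_{W_{t-1}}(v)\in H_t)\ge\alpha$. Obtain $z_t$, $a_t=f_t(z_t)$ and $\hat f_t$ from Proposition 2.1 applied to $(W_{t-1},\tau_t,H_t)$.
> 4. Set $W_t=W_{t-1}\oplus\eta\hat f_t$ and $S_t=S_{t-1}+a_t$.

### 2.1 Generic Analysis of the Query Cost

**Proposition 2.2.** *For every adversary, every rule for choosing the sets $H_t$, and every $T$, Algorithm 1 satisfies*

$$
\mathbb E\sum_{t=1}^T f_t(z_t)\le\frac{1+\varepsilon}{\alpha-7\varepsilon}\;\mathbb E\inf_{u}\Big\{F_T(u)+\frac{2d}{\varepsilon\eta}P_T(u)\Big\}.
$$

The proof is in Appendix B. Property 2 cannot be applied to the offline optimum, which depends on the queries. We apply it to a ghost sequence, produced by a full-information algorithm that exists only in the analysis. The same composition appears in Ben-David et al. (1994).

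## 3 Competitive guarantees from one value per round

### 3.1 Service Cost under Bandit Feedback

Take $\alpha=1$ and $H_t=\mathbb R^d$, and play $x_t=z_t$. Since $(1+\varepsilon)/(1-7\varepsilon)\le1+16\varepsilon$, Proposition 2.2 gives our first theorem.

**Theorem 3.1.** *For every $\varepsilon\in(0,1/14]$ there is an algorithm in the bandit setting such that, for every adversary and every $T$,*

$$
\mathbb E\sum_{t=1}^T f_t(x_t)\le\mathbb E\inf_u\Big\{(1+16\varepsilon)F_T(u)+O(d^{14}\varepsilon^{-17})P_T(u)\Big\}.
$$

In particular, if all requests vanish at a point $u$, the expected service cost over an infinite horizon is $O(d^{14}\|u\|)$.

Some polynomial dependence on $d$ is necessary. Take $f_t(y)=|y_t-\sigma_t|$ for $t\le d$, with independent random signs $\sigma_t$. The learner pays at least $d$ in expectation, while the constant comparator $\sigma$ has $F_d=0$ and $P_d=\sqrt d$.

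**Comparison with existing work.** The regret bounds in Section 1.1 are sharper when $F_T$ is of order $T$, and they tolerate noisy values. They remain polynomial in $T$ when $\mathrm{OPT}=O(1)$, where Theorem 3.1 gives a bound that depends on $d$ alone.

### 3.2 Total Cost with One Probe

**Theorem 3.2.** *There is an algorithm in the probe setting such that, for every adversary and every $T$,*

$$
\mathbb E\sum_{t=1}^T\Big(f_t(x_t)+\|x_t-x_{t-1}\|+f_t(z_t)\Big)\le(2d)^{O(d)}\,\mathbb E[\mathrm{OPT}].
$$

*The position $x_t$ is determined by the first $t-1$ rounds.*

The proof is in Appendix C. The learner keeps $x_t$ at positive halfspace depth for the law of $X_{W_{t-1}}(v)$. We show that this takes movement at most $12^dS_T$. Depth lets us randomize $H_t$ so that the mean of the probe is close to $x_t$. Jensen's inequality then charges the service cost to the probes.

**Remark 3.3.** The probe can be replaced by local information. Suppose a subgradient $g_t\in\partial f_t(x_t)$ of norm at most $1$ is fixed together with $f_t$. Suppose the learner sees $f_t(x_t)$ and $\langle g_t,h\rangle$ for one direction $h$ of its choice. The request $(f_t(x_t)+\langle g_t,\cdot-x_t\rangle)_+$ lies below $f_t$ and agrees with it at $x_t$, and $h=z_t-x_t$ reveals its value at $z_t$. So one value and one directional derivative also give a $(2d)^{O(d)}$-competitive algorithm.

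## 4 A lower bound for the total cost under bandit feedback

Theorem 3.1 does not charge the learner for movement, and Theorem 3.2 separates the query from the position. The next result shows that one of these relaxations is needed.

**Theorem 4.1.** *Let $\mathcal K=\mathbb R^2$ and $C\ge1$. There is a horizon $T$ with the following property. For every randomized algorithm in the bandit setting, there is a fixed sequence of $T$ requests with $\mathrm{OPT}\le\sqrt2$ on which the expected total cost is at least $C/2$. Each request is zero or the distance to a disc.*

Since the instance can be rescaled, allowing an additive constant in the competitive ratio does not help.

*Proof sketch.* The discs share a hidden center, and their radii have an exponential density. Away from the center, the law of a nonzero observation is then almost independent of the learner's position. Only the waiting time for such an observation is informative. We hide it by placing the requests at random times whose subsequences of equal length have nearly the same law. The learner must then search the unit square blindly, which a path of length $C$ cannot do. Appendix D gives the full proof. ∎

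## 5 Future Directions

The optimal ratio in the probe setting lies between a polynomial in $d$ and $(2d)^{O(d)}$. Our exponential loss comes from Lemmas C.1 and C.2, which select a slowly moving deep point. We have not optimized the exponents in Theorem 3.1, and an efficient implementation remains open. It would also be interesting to find the growth rate in $T$ of the ratio in Theorem 4.1, and to decide whether that theorem holds on the line.

## A Proof of Proposition 2.1

As in the kernel method of Bubeck et al. (2017), we estimate a surrogate for $f$ adapted to the learner's current distribution. Our surrogate is a weighted average of tangent planes.

### A.1 Normalization

Let $X=X_W(v)$, and let $\zeta$ be independent and uniform on a ball inside $\mathcal K$. Put $Y=X+\gamma(\zeta-X)\in\mathcal K$, with $\gamma\in(0,1)$ so small that $\|Y-X\|\le\tau$. Write $\mathbb E'$ for expectation given $X\in H$. Under this conditioning, $Y$ has bounded support and bounded density.

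We use an M-estimator of location and scatter (Kent and Tyler, 1991). Over invertible matrices $A$ and vectors $b$, minimize

$$
J(A,b)=\tfrac12\mathbb E'\log(1+\|AY-b\|^2)-\tfrac{\varepsilon}{d}\log|\det A|.
$$

The one-dimensional marginals of $Y$ have uniformly bounded densities. So there is $C_Y\ge0$ with $\mathbb E'\log|\langle e,Y\rangle-q|\ge-C_Y$ for all unit vectors $e$ and all $q\in\mathbb R$. Using a top singular direction of $A$, we get

$$
J(A,b)\ge(1-\varepsilon)\log_+\|A\|+\tfrac\varepsilon d\log_+\|A^{-1}\|-C_Y .
$$

On a sublevel set of $J$, the matrices $A$ and $A^{-1}$ are therefore bounded, and then so is $b$. Hence a minimizer exists.

Since $J$ is invariant under orthogonal maps of $AY-b$, we may take $A$ positive definite. Choose orthonormal coordinates in which $A=\operatorname{diag}(1/\sigma_i)$, and write $b=A\mu$. Define

$$
\tilde y=A(y-\mu),\qquad \chi(y)=(1+\|\tilde y\|^2)^{-1/2},\qquad \Pi(y)=\chi(y)\,(1,\tilde y).
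$$

The first-order conditions are $\mathbb E'[\chi^2\tilde Y]=0$ and $\mathbb E'[\chi^2\tilde Y\tilde Y^\top]=\frac\varepsilon dI$. As $\|\Pi\|=1$, they give

$$
\mathbb E'[\Pi\Pi^\top]=\operatorname{diag}\big(1-\varepsilon,\tfrac\varepsilon d,\dots,\tfrac\varepsilon d\big).
$$

Set $m=\alpha(1-\varepsilon)\mathbb E'\chi$ and $c=\mathbb E'[\chi\tilde Y]/\mathbb E'\chi$. We have $\mathbb E'\chi\ge\mathbb E'\chi^2=1-\varepsilon$. Thus $\alpha(1-\varepsilon)^2\le m\le\alpha$ and $\|c\|\le\sqrt{\varepsilon/d}/(1-\varepsilon)\le1$.

For nonzero $b\in\mathbb R^{1+d}$, the weight $1-\varepsilon+\varepsilon\langle b,\Pi\rangle/\|b\|$ lies in $[0,1]$. Multiplying $\langle b,\Pi\rangle$ by this weight shows that

$$
\mathbb E\langle b,\Pi(Y)\rangle_+\ \ge\ \alpha\,\mathbb E'\langle b,\Pi(Y)\rangle_+\ \ge\ m\langle b,(1,c)\rangle+\frac{\alpha\varepsilon^2}{d}\|b\|. \tag{1}
$$

### A.2 Weights for each layer

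For $s>0$, let $r_s$ be the integer power of two in $(\varepsilon s/6,\varepsilon s/3]$. Define

$$
I_s=\{i:\sigma_i\ge r_s\},\qquad B_s=\operatorname{diag}\big(1/\max\{\sigma_i,r_s\}\big),
$$

$$
\chi_s(y)=(1+\|B_s(y-\mu)\|^2)^{-1/2},\qquad U_s(y)=\chi_s(y)\,(1,\tilde y_{I_s}).
$$

The vector $U_s(y)$ consists of some of the coordinates of the unit vector $\Pi_s(y)=\chi_s(y)(1,B_s(y-\mu))$.

Put $\rho=\varepsilon^2/(4d^2)$, $\lambda=\varepsilon/d$ and $c^{i,\pm}=c\pm2d\rho\,e_i$. Apply (1) to vectors $b$ supported on $\{0\}\cup I_s$. Since $\chi_s\ge\chi$ and $m\le\alpha$, we get

$$
\mathbb E\langle b,U_s(Y)\rangle_+\ge m\langle b,(1,c^{i,\pm}_{I_s})\rangle+\frac{\alpha\varepsilon^2}{2d}\|b\|.
$$

Let $h(q)=\int_0^q[p]_0^1\,dp$, so that $h(q)\ge q_+-\frac12$. The differentiable function

$$
b\mapsto\mathbb E\,h(\langle b,U_s(Y)\rangle)-m\langle b,(1,c_{I_s}^{i,\pm})\rangle
$$

vanishes at $0$ and is at least $\frac{\alpha\varepsilon^2}{2d}\|b\|-\frac12$. It therefore has a minimizer $b_s^{i,\pm}$ of norm at most $d/(\alpha\varepsilon^2)$. Stationarity reads

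$$
\mathbb E\Big[[\langle b_s^{i,\pm},U_s(Y)\rangle]_0^1\,U_s(Y)\Big]=m\,(1,c^{i,\pm}_{I_s}). \tag{2}
$$

For $\xi\in[-1,1]^d$, define

$$
\omega_s(\xi,y)=\frac1{2d}\sum_{i=1}^d\sum_{\pm}\Big(1\pm\frac{1+\lambda}{2}\xi_i\Big)[\langle b_s^{i,\pm},U_s(y)\rangle]_0^1,
$$

$$
\beta_s(\xi)=\min\Big\{1,\frac{1-\|\xi_{I_s}\|_\infty}{\lambda}\Big\},\qquad w_s(\xi,y)=\beta_s(\xi)\,\omega_s(\xi,y)\,\chi_s(y),
$$

with $\beta_s=1$ if $I_s$ is empty. All three functions take values in $[0,1]$. By (2),

$$
\mathbb E[\omega_s(\xi,Y)U_s(Y)]=m\big(1,(c+(1+\lambda)\rho\xi)_{I_s}\big). \tag{3}
$$

We make the same choices for all $s$ with the same $r_s$, and also for all $s$ with $r_s\le\min_i\sigma_i$. Every bounded range of $s$ then splits into finitely many intervals on which these objects do not depend on $s$.

### A.3 The query and the estimate

Draw $\xi$ uniformly from $[-1,1]^d$, and let $z$ be the point with $\tilde z=c+\rho\xi$. Note that $\|\tilde z\|\le2$.

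For small $s$ we have $I_s=[d]$, so (2) exhibits each $c^{i,\pm}$ as a weighted mean of $\tilde Y$. Since $\tilde z$ lies in the convex hull of these points, $z\in\mathcal K$. By the definition of $c$, the point $\mathbb Ez$ is a weighted mean of $Y$ on the event $X\in H$. Hence $\operatorname{dist}(\mathbb Ez,H)\le\tau$.

For $i\in I_s$ let $G_{s,i}(\xi,y)=w_s(\xi,y)(\tilde y_i-\tilde z_i)/\rho$, and let $D_s=\sum_{i\in I_s}\partial_{\xi_i}G_{s,i}$. These derivatives exist for almost every $\xi$. Given $a=f(z)$, define

$$
\hat f(y)=a\big(w_a(\xi,y)-\varepsilon\big)-\int_0^aD_s(\xi,y)\,ds, \tag{4}
$$

with the convention $w_0=0$.

### A.4 Verification

**Property 1.** Differentiating gives

$$
D_s=\frac1\rho\sum_{i\in I_s}\partial_{\xi_i}(\beta_s\omega_s)\,\chi_s(y)(\tilde y_i-\tilde z_i)-|I_s|\,w_s .
$$

Here $\sum_i|\partial_{\xi_i}\beta_s|\le1/\lambda$ and $|\partial_{\xi_i}\omega_s|\le1/(2d)$. Also, $\chi_s(y)(\tilde y_i-\tilde z_i)$ is a linear function of $U_s(y)$ of norm at most $3$. Hence $|D_s|\le19(d/\varepsilon)^3$, and property 1 follows.

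The same formula and the bound on $\|b_s^{i,\pm}\|$ show that, for fixed $\xi$, both $w_s$ and $D_s$ are $L$-Lipschitz functions of $U_s(y)$, where

$$
L=O\big(Md/(\alpha\varepsilon^2)\big).
$$

**Property 2.** Fix $y$. Let $Q$ be one of the intervals on which the layer objects are constant. The length of $Q\cap[0,f(z)]$ is a Lipschitz function of $\xi$. Almost everywhere, its $i$-th partial derivative is $\mathbb I\{f(z)\in Q\}\,\rho\sigma_i\,\partial_if(z)$.

For $i\in I_s$, the function $G_{s,i}$ is Lipschitz in $\xi$ and vanishes when $\xi_i=\pm1$. Integrating by parts and summing over the intervals $Q$ gives

$$
-\mathbb E\int_0^aD_s\,ds=\mathbb E\Big[w_a\sum_{i\in I_a}\partial_if(z)(y_i-z_i)\Big].
$$

For $a>0$, consider the remaining coordinates $I=[d]\setminus I_a$. We have $\chi_a(y)\|(y-\mu)_I\|\le r_a$ and $\|(z-\mu)_I\|\le2r_a$. Since $\|\nabla f(z)\|\le1$,

$$
w_a\sum_{i\in I}\partial_if(z)(y_i-z_i)\ge-3r_a\ge-\varepsilon a .
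$$

Substituting both displays in (4), we obtain

$$
\mathbb E\hat f(y)\le\mathbb E\big[w_a\,(f(z)+\langle\nabla f(z),y-z\rangle)\big]\le\mathbb E[w_a]\,f(y)\le f(y).
$$

The last two steps use convexity and nonnegativity of $f$.

**Property 3.** Fix $\xi$ and $a>0$; the case $a=0$ is trivial. Expectations are now over $v$ and $\zeta$. By (3),

$$
\mathbb E\,w_s(\xi,Y)=m\beta_s,\qquad \mathbb E\,G_{s,i}(\xi,Y)=m\lambda\beta_s\xi_i .
$$

For $s\le a$ we have $I_a\subseteq I_s$, so $\beta_a\ge\beta_s$. Therefore

$$
\mathbb E\hat f(Y)\ge-\varepsilon a+m\int_0^a\big[(1-\lambda d)\beta_s-\lambda\langle\xi,\nabla\beta_s\rangle\big]\,ds .
$$

If $\|\xi_{I_s}\|_\infty<1-\lambda$, the bracket equals $1-\varepsilon$. If $\|\xi_{I_s}\|_\infty>1-\lambda$, it is at least $\|\xi_{I_s}\|_\infty\ge1-\varepsilon$. Thus

$$
\mathbb E\hat f(Y)\ge\big(\alpha(1-\varepsilon)^3-\varepsilon\big)a\ge(\alpha-4\varepsilon)a. \tag{5}
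$$

Let $X'=X_{W+\eta\hat f}(v)$. By the definition of $\Phi$,

$$
\Phi(W+\eta\hat f)\ge\Phi(W)+\eta\,\mathbb E\hat f(X'). \tag{6}
$$

It remains to compare $X'$ with $Y$. The map $\Pi_s$ is $1/r_s$-Lipschitz, so

$$
\|\Pi_s(X)-\Pi_s(Y)\|\le\min\{2,\tau/r_s\}\le\sqrt{2\tau/r_s}.
$$

By property 1, Lemma E.1(b) applies with $\gamma=\eta Ma$. Hence

$$
\mathbb E\|U_s(X')-U_s(Y)\|\le\big(12d\sqrt{\eta Ma}+\sqrt{2\tau}\big)\sqrt{6/(\varepsilon s)} .
$$

Insert this in (4) and use $\sqrt a+\int_0^as^{-1/2}ds=3\sqrt a$ to get

$$
\mathbb E|\hat f(X')-\hat f(Y)|\le3L\sqrt{6a/\varepsilon}\,\big(12d\sqrt{\eta Ma}+\sqrt{2\tau}\big).
$$

If $c_0$ is small enough, then $36Ld\sqrt{6\eta M/\varepsilon}\le\varepsilon$. The right side is then at most $\varepsilon a+\varepsilon\sqrt{a\tau/\eta}\le2\varepsilon a+\varepsilon\tau/\eta$. Together with (5) and (6), this proves property 3. ∎

## B Proof of Proposition 2.2

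The three properties also hold in rounds with $S_{t-1}=0$. The first is clear, and the second follows because $f_t$ is nonnegative and $1$-Lipschitz. For the third, we have $W_{t-1}=\|\cdot\|$, $\Phi(W_{t-1})=0$, and $\|y\|-\langle v,y\rangle+\eta(a_t-\|y\|)_+\ge\eta a_t$.

**Online comparators.** Suppose that $u_t$ is determined by the first $t-1$ rounds and $f_t$. Let $\Psi_t=W_t(u_t)-\Phi(W_t)\ge0$, so that $\Psi_0=0$. We have

$$
W_t(u_t)\le W_{t-1}(u_{t-1})+\|u_t-u_{t-1}\|+\eta\hat f_t(u_t).
$$

Properties 2 and 3, applied conditionally on $H_t$, give

$$
\mathbb E_t[\Psi_t+\eta(\alpha-6\varepsilon)a_t]\le\Psi_{t-1}+\|u_t-u_{t-1}\|+\eta f_t(u_t)+\varepsilon\tau_t .
$$

All terms are nonnegative, and $\sum_{t\le T}\tau_t\le\eta S_{T-1}$. Iterating yields

$$
(\alpha-6\varepsilon)\mathbb ES_T\le\mathbb E[F_T(u)+P_T(u)/\eta]+\varepsilon\,\mathbb ES_{T-1}.
$$

If the first expectation on the right is finite, then $\mathbb ES_T$ is finite by induction on $T$. In all cases, therefore,

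$$
(\alpha-7\varepsilon)\,\mathbb ES_T\le\mathbb E[F_T(u)+P_T(u)/\eta]. \tag{7}
$$

**The ghost sequence.** We use the functional Steiner point of Sellke (2020), and repeat its short analysis. Let $\delta=\varepsilon\eta/(2d)$, $V_0=\|\cdot\|$ and $V_t=V_{t-1}\oplus\delta f_t$. The sequence $\hat u_t=\mathbb E_vX_{V_t}(v)$ is an online comparator with $\hat u_0=0$.

Put $\Delta_t=V_t^*-V_{t-1}^*\ge0$. For almost every $v$, the point $X_{V_t}(v)$ also minimizes $V_{t-1}+\delta f_t-\langle v,\cdot\rangle$. Hence $\Delta_t(v)\ge\delta f_t(X_{V_t}(v))$. Jensen's inequality and the divergence theorem give

$$
\delta f_t(\hat u_t)\le\mathbb E_v\Delta_t(v),\qquad \|\hat u_t-\hat u_{t-1}\|=\|\mathbb E_v\nabla\Delta_t(v)\|\le2d\,\mathbb E_\theta\Delta_t(\theta/2),
$$

where $\theta$ is uniform on the unit sphere.

Now $\sum_{t\le T}\Delta_t=V_T^*$. The mean of $V_T^*$ under a symmetric law is at most $\inf V_T\le Z$, where $Z=\inf_u\{\delta F_T(u)+P_T(u)\}$. Thus

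$$
F_T(\hat u)+P_T(\hat u)/\eta\le(1/\delta+2d/\eta)Z=(1+\varepsilon)Z/\delta .
$$

Applying (7) to $\hat u$ completes the proof. ∎

## C Proof of Theorem 3.2

For admissible $W$, let $\mathcal D_\beta(W)$ be the intersection of all closed convex sets that contain $X_W(v)$ with probability greater than $1-\beta$. This is the Tukey depth region of level $\beta$. It is a compact convex subset of $\mathcal K$, and by Helly's theorem it is nonempty for $\beta\le1/(d+1)$.

Every closed halfspace that meets $\mathcal D_\beta(W)$ has probability at least $\beta$. Otherwise its complement would contain a closed halfspace of probability greater than $1-\beta$.

**Lemma C.1.** *Let $W,V$ be admissible with $|W^*-V^*|\le\gamma$ on the open unit ball, and let $0<\beta\le1$. Then*

$$
\mathcal D_\beta(W)\subseteq\mathcal D_{\beta/(2d+2)}(V)+(8d\gamma/\beta)\,\mathbb B .
$$

*Proof.* Let $x\in\mathcal D_\beta(W)$ and $R=8d\gamma/\beta$. Let $Q$ be an intersection of at most $d+1$ of the sets that define $\mathcal D_{\beta/(2d+2)}(V)$. Then $\mathbb P(X_V(v)\in Q)>1-\beta/2$. By Helly's theorem it suffices to show that every such $Q$ meets $x+R\mathbb B$.

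Suppose instead that $\Delta=\operatorname{dist}(x,Q)>R$. Choose a unit vector $e$ with $\langle e,y-x\rangle\ge\Delta$ on $Q$. By Lemma E.1(a) with $\delta=\beta/(4d)$, the halfspace $\{y:\langle e,y-x\rangle\ge\Delta-R\}$ contains $X_W(v)$ with probability greater than $1-\beta/2-2d\delta=1-\beta$. It does not contain $x$, which is a contradiction. ∎

Applying this lemma in every round would exhaust the depth. The next lemma shows that $2d$ levels are enough for any horizon. Chains of convex sets of this kind appear in Fefferman and Shvartsman (2018), and the induction on dimension is in the spirit of Bubeck et al. (2019).

**Lemma C.2.** *Suppose that numbers $\theta_1\le\theta_2\le\cdots$ and nonempty compact convex sets $\Gamma_t^0,\dots,\Gamma_t^{2n}\subseteq\mathbb R^n$ are revealed online, with*

$$
\Gamma_s^j\subseteq\Gamma_t^{j+1}+(\theta_t-\theta_s)\mathbb B\qquad(s\le t,\ j<2n).
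$$

*From any $x_1\in\Gamma_1^0$, one can choose $x_t\in\Gamma_t^{2n}$ online so that the movement up to each time $t$ is at most $(12^n-1)(\theta_t-\theta_1)$.*

*Proof.* Taking $s=t$ shows that the sets increase with $j$. We use induction on $n$, the case $n=0$ being trivial.

The algorithm works in phases. A phase starts at a time $s$ with $x_s\in\Gamma_s^1$. Translate so that $x_s=0$ and $\theta_s=0$. Let $b$ be a point of $\Gamma_s^1$ of largest norm $D$. The phase consists of the times $t\ge s$ with $\theta_t\le D/4$.

*Inside a phase.* If $D=0$, stay at $0$, which lies in $\Gamma_t^2$ throughout the phase. Otherwise put $e=b/D$ and define

$$
\Sigma_t^j=\{y\in\Gamma_t^{j+2}:\ \langle e,y\rangle=\theta_t,\ \|y\|\le D+\theta_t\},\qquad -1\le j\le2n-2 .
$$

Let $r\le t$ be times in the phase and let $\Delta=\theta_t-\theta_r$. We claim that $\Sigma_r^j\subseteq\Sigma_t^{j+1}+11\Delta\,\mathbb B$ for $-1\le j<2n-2$.

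Take $y\in\Sigma_r^j$. Choose $y'\in\Gamma_t^{j+3}$ within distance $\Delta$ of $y$, and $b'\in\Gamma_t^2$ within distance $\theta_t$ of $b$. Both points have norm at most $D+\theta_t\le5D/4$. Moreover,

$$
\theta_t-2\Delta\le\langle e,y'\rangle\le\theta_t,\qquad\langle e,b'\rangle\ge\theta_t+D/2 .
$$

So the segment from $y'$ to $b'$ reaches $\Sigma_t^{j+1}$ after at most a fraction $4\Delta/D$ of its length, and this length is at most $5D/2$. The claim follows.

Since $0\in\Sigma_s^{-1}$, the claim shows that $\Sigma_t^j$ is nonempty for all $j\ge0$. Project these sets onto $e^\perp$, and apply the induction hypothesis with the numbers $11\theta_t$. Counting also the motion along $e$, the movement in the phase up to time $t$ is at most $\big(11(12^{n-1}-1)+1\big)\theta_t$.

*Between phases.* Let $t$ be the first time with $\theta_t>D/4$. Take any point of $\Gamma_s^0$, whose norm is at most $D$, and choose $x_t\in\Gamma_t^1$ within distance $\theta_t$ of it. Then

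$$
\|x_t-x_{t-1}\|\le D+\theta_t+5D/4\le10\theta_t,
$$

and a new phase starts. The phase and this jump together cost at most $11\cdot12^{n-1}\theta_t\le(12^n-1)\theta_t$. Summing over phases proves the lemma. ∎

**The positions.** Let $\alpha_j=(2d+2)^{-j-1}$. Run Algorithm 1 with $\alpha=\alpha_{2d}$ and $\varepsilon=\alpha/14$. Put

$$
\Gamma_t^j=\mathcal D_{\alpha_j}(W_{t-1}),\qquad\theta_t=S_{t-1}.
$$

By property 1, $|W_{t-1}^*-W_{s-1}^*|\le\eta M(\theta_t-\theta_s)$ for $s\le t$. Since $8d\eta M/\alpha\le1$, Lemma C.1 verifies the hypothesis of Lemma C.2. Also $\Gamma_1^0=\{0\}$. We obtain positions $x_t\in\mathcal D_\alpha(W_{t-1})$, determined before round $t$, with total movement at most $12^dS_T$.

**The probes.** If $S_{t-1}=0$, then $x_t=z_t=0$. Otherwise, for each unit vector $e$, the halfspace $H^e=\{y:\langle e,y-x_t\rangle\ge0\}$ has probability at least $\alpha$. Let $\bar z^e$ be the mean of the query that Proposition 2.1 associates with $H^e$. Then $\langle e,\bar z^e-x_t\rangle\ge-\tau_t$.

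By separation, $x_t$ is within distance $\tau_t$ of the closed convex hull of the points $\bar z^e$. Choose a finite convex combination of them within distance $2\tau_t$ of $x_t$. Draw $e$ according to its coefficients and set $H_t=H^e$. Jensen's inequality gives

$$
f_t(x_t)\le\mathbb E_tf_t(z_t)+2\tau_t .
$$

The left side of Theorem 3.2 is therefore at most $(12^d+3)\mathbb ES_T$. By Proposition 2.2,

$$
\mathbb ES_T\le\frac{8d}{\alpha\varepsilon\eta}\,\mathbb E[\mathrm{OPT}]=(2d)^{O(d)}\,\mathbb E[\mathrm{OPT}].\qquad∎
$$

## D Proof of Theorem 4.1

We construct a random instance on which every deterministic algorithm pays at least $C$ with probability at least $1/2$. Averaging over the seed of a randomized algorithm then proves the theorem.

Modify the algorithm so that it stops for good just before its total movement would exceed $C$. Whenever the modified algorithm has service cost at least $C$, the original has total cost at least $C$. We may thus assume that the path has length at most $C$ on every sequence of observations.

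**The instance.** Let $\delta>0$ be small, and put

$$
R=C+2,\qquad m=\lceil2C/\delta\rceil,\qquad N=\lceil10me^{R/\delta}\rceil .
$$

Take times $\kappa_1<\dots<\kappa_{N'}$ from Lemma E.2, with $N'>N$ and accuracy $\gamma$ to be chosen last. Independently, let $u$ be uniform on $[0,1]^2$ and let $E_1,\dots,E_N$ be independent standard exponentials. For $n\le N$ set

$$
f_{\kappa_n}(x)=\big(\|x-u\|-(R-\delta E_n)_+\big)_+ .
$$

All other requests are zero. Every request vanishes at $u$, so $\mathrm{OPT}\le\sqrt2$.

The learner always stays within distance $R$ of $u$. Say that request $n$ *hits* position $x$ if $R-\delta E_n<\|x-u\|$. This has probability

$$
p(x)=e^{-(R-\|x-u\|)/\delta}\ge e^{-R/\delta},
$$

and $p$ is $1/\delta$-Lipschitz on $u+R\mathbb B$. Without a hit, the observed value is $0$. Given a hit, it is $\min\{y,\|x-u\|\}$, where $y$ is exponential with mean $\delta$.

**A blind learner.** Fix times $\mathbf t=(t_1<\dots<t_m)$ and values $\mathbf y=(y_1,\dots,y_m)$, and put $t_0=0$. For $t>t_{j-1}$, let $q_j(t)$ be the learner's position in round $t$ if it has observed $y_i$ at time $t_i$ for each $i<j$, and zero otherwise. Define

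$$
G(\mathbf t,\mathbf y,u)=\mathbb I\Big\{\sum_jy_j\ge C\ \text{ and }\ y_j<\|q_j(t_j)-u\|\text{ for all }j\Big\}.
$$

Let the $y_j$ be independent exponentials of mean $\delta$, independent of $u$, and put $\ell=\delta\log(100m)$. Then $\mathbb P(\max_jy_j>\ell)\le0.01$, and Chebyshev's inequality gives $\mathbb P(\sum_jy_j<C)\le4/m$.

The points $q_j(t_j)$ lie on a path of length at most $C$ that does not depend on $u$. The $\ell$-neighborhood of this path has area at most $2C\ell+\pi\ell^2$. Choosing $\delta$ small in terms of $C$, we obtain

$$
\mathbb E_{\mathbf y,u}\,G(\mathbf t,\mathbf y,u)\ge0.9\qquad\text{for every }\mathbf t. \tag{8}
$$

**Comparison with the real learner.** Split according to the indices $I=\{n_1<\dots<n_m\}\subseteq[N]$ of the first $m$ hits, and put $n_0=0$. The probability that the service cost reaches $C$ is at least

$$
\sum_I\mathbb E_{\kappa,\mathbf y,u}\Big[G(\kappa_I,\mathbf y,u)\prod_{j=1}^m\Big(p(q_j(\kappa_{n_j}))\prod_{n_{j-1}<n<n_j}\big(1-p(q_j(\kappa_n))\big)\Big)\Big], \tag{9}
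$$

where $q_j$ is defined from $(\kappa_I,\mathbf y)$. We make two replacements in (9).

First, replace each $q_j(\kappa_n)$ by $q_j(\kappa_{n_j})$. For fixed $\mathbf y$, the distance between these points is a $[0,C]$-valued function of $(\kappa_{n_1},\dots,\kappa_{n_{j-1}},\kappa_n,\kappa_{n_j})$. Evaluate the same function at $(\kappa_1,\dots,\kappa_{j-1},\kappa_l,\kappa_{l+1})$ for $m\le l<N'$. These values are consecutive distances along one path, so they sum to at most $C$. By Lemma E.2, the original distance has expectation at most $C\gamma+C/(N'-m)$. Each term of (9) therefore changes by at most

$$
\frac{NC}{\delta}\Big(\gamma+\frac1{N'-m}\Big).
$$

Each integrand now takes values in $[0,1]$ and depends on $\kappa$ only through $\kappa_I$. Second, replace $\kappa_I$ by $\kappa_{[m]}$. This changes each term by at most $\gamma$.

After both replacements, neither $G$ nor the numbers $p_j=p(q_j(\kappa_j))$ depend on $I$. The sum

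$$
\sum_I\prod_{j=1}^mp_j(1-p_j)^{n_j-n_{j-1}-1}
$$

is the probability that $m$ independent geometric variables with parameters $p_j$ sum to at most $N$. By Markov's inequality it is at least $0.9$. Using (8), we conclude that (9) is at least

$$
0.81-\binom Nm\Big(\gamma+\frac{NC}{\delta}\Big(\gamma+\frac1{N'-m}\Big)\Big).
$$

This exceeds $1/2$ when $N'$ is large and $\gamma$ is small. ∎

## E Supporting Lemmas

The first lemma rests on the monotonicity of perturbed minimizers. Suggala and Netrapalli (2020) use the same principle for nonconvex online learning.

**Lemma E.1.** *Let $W,V$ be admissible with $|W^*-V^*|\le\gamma$ on the open unit ball.*

*(a) For a unit vector $e$ and $0<\delta<1/2$,*

$$
\langle e,X_V(v)\rangle\le\langle e,X_W(v+\delta e)\rangle+2\gamma/\delta .
$$

*The laws of $v$, $v+\delta e$ and $v-\delta e$ are pairwise within total variation distance $2d\delta$.*

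*(b) Let $B$ be a $d\times d$ matrix with $\|B\|\le1/r$, let $\mu\in\mathbb R^d$, and let $\Pi(y)$ be the unit vector in the direction of $(1,B(y-\mu))$. Then*

$$
\mathbb E\|\Pi(X_V(v))-\Pi(X_W(v))\|\le12d\sqrt{\gamma/r}.
$$

*Proof.* (a) By the definition of the conjugate,

$$
\begin{aligned}
\delta\langle e,X_V(v)\rangle&\le V^*(v)-V^*(v+\delta e)\\
&\le W^*(v)-W^*(v+\delta e)+2\gamma\\
&\le\delta\langle e,X_W(v+\delta e)\rangle+2\gamma .
\end{aligned}
$$

The three supports share a ball of radius $\frac12-\delta$. So the total variation distances are at most $1-(1-2\delta)^d\le2d\delta$.

(b) Let $\phi:\mathbb R\to[0,1]$ be nondecreasing and $\ell$-Lipschitz. Apply (a) with $\pm e$, both to $V$ and to $W$ itself. It shows that $\langle e,X_V(v)\rangle$ and $\langle e,X_W(v)\rangle$ both lie in the interval

$$
\big[\langle e,X_W(v-\delta e)\rangle-2\gamma/\delta,\ \ \langle e,X_W(v+\delta e)\rangle+2\gamma/\delta\big].
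$$

Consequently,

$$
\mathbb E\big|\phi(\langle e,X_V(v)\rangle)-\phi(\langle e,X_W(v)\rangle)\big|\le2d\delta+4\ell\gamma/\delta .
$$

This is trivially true for $\delta\ge1/2$ as well. Optimizing over $\delta$ gives the bound $6\sqrt{d\ell\gamma}$.

Let $(g_0,g)$ be a standard Gaussian vector in $\mathbb R^{1+d}$, and let $\mathsf N$ be the standard normal distribution function. The hyperplane orthogonal to $(g_0,g)$ separates two unit vectors with probability equal to their angle divided by $\pi$. Integrating over $g_0$ gives

$$
\|\Pi(y)-\Pi(y')\|\le\pi\,\mathbb E_g\big|\mathsf N(\langle g,B(y-\mu)\rangle)-\mathsf N(\langle g,B(y'-\mu)\rangle)\big|.
$$

For fixed $g$, the previous bound applies with $\ell=\|B^\top g\|/\sqrt{2\pi}$. Since $\mathbb E\ell\le\sqrt d/(r\sqrt{2\pi})$, Jensen's inequality gives (b). ∎

The second lemma is due to Jakobsen et al. (2016). We include a short proof.

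**Lemma E.2.** *For every integer $N'$ and every $\gamma>0$, there are a horizon $T$ and random times $\kappa_1<\dots<\kappa_{N'}$ in $[T]$ with the following property. Whenever $I,J\subseteq[N']$ have equal size, the laws of $\kappa_I$ and $\kappa_J$ are within total variation distance $\gamma$.*

*Proof.* Consider a finite zero-sum game. The minimizer picks $\kappa$. For each pair $(I,J)$ of equal size, the maximizer picks a family $\mathcal A_{I,J}$ of $|I|$-element subsets of $[T]$. The payoff is

$$
\sum_{I,J}\big(\mathbb I\{\kappa_I\in\mathcal A_{I,J}\}-\mathbb I\{\kappa_J\in\mathcal A_{I,J}\}\big).
$$

A mixed strategy of the maximizer replaces each indicator by a $[0,1]$-valued function. Round these functions down to multiples of $\gamma4^{-N'}$. By Ramsey's theorem, if $T$ is large in terms of $N'$ and $\gamma$, there is an $N'$-element set on whose subsets each rounded function is constant. Playing this set gives payoff at most $\gamma$.

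By the minimax theorem, a single law of $\kappa$ has expected payoff at most $\gamma$ against every strategy. The best response to this law earns the sum of all the total variation distances, so each of them is at most $\gamma$. ∎
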